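# The Battery Cost of a Stochastic Service Guarantee in Tandem Networks with Renewable Energy Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a path of nodes that run on harvested energy, with finite, initially full batteries and causal rate control. We ask which bounding functions can accompany a backlog bound or a constant-rate stochastic service curve. We assume bounded inputs, a strictly sustainable load, and a uniform limit for conditional moment generating functions; this limit exists for i.i.d. and irreducible finite-state Markov-modulated inputs. Power-rate functions need not be convex, and nodes may be dependent. To each bounding function and each node we assign a *battery cost*, an explicit integral along a convex minorant. We prove that this cost is sufficient and necessary, up to a constant in the battery size and a change of $\epsilon z$ plus a constant in the backlog allowed with violation probability $e^{-z}$. The constants do not depend on the bounding function or the batteries, so the condition is exact in the large-battery limit. In an example, every point of a tail bound has cost at most 2, while the whole bound has infinite cost. For one node with independent i.i.d. traffic, we also obtain delay bounds whose exponent at a given deadline is optimal.

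**Index Terms:** Stochastic Network Calculus, Renewable Energy, Battery Sizing, Large Deviations

## I. Introduction

A node powered by sun or wind must survive shortages of unknown length. During a shortage it can drain its battery or let data wait. Since fast transmission usually costs more energy per bit, a node that keeps its queue empty through short shortages is poorly prepared for long ones. A stochastic quality of service (QoS) guarantee covers both kinds, because its bounding function makes a promise at every threshold.

Wu, Jiang and Marinakis [1] brought renewable energy into stochastic network calculus. Their Theorem 2 assigns to a node the minimum of its energy-oblivious service curve and a curve computed from an upper envelope of the harvest. Their delay, backlog and network bounds are deduced from it. That theorem has no storage limit and no converse, and it fails as stated, since an upper envelope cannot guarantee service (Remark 1).

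Later work treats finite storage under a given demand [4]–[7] and analyzes preset transmission rules [8], [9]. For queues without batteries, there are schedulers that optimize the decay rate of one overflow probability [10]–[12]. To our knowledge, no earlier result determines which *entire bounding functions* an energy harvesting system can offer, even for one node.

We answer this question for bounded inputs and initially full batteries, under the regularity and load conditions of Definition 2. The contributions are these.

- We define the battery cost of an arbitrary bounding function, and construct a causal policy that never runs out of energy when each battery exceeds this cost by a constant (Theorem 1).
- We prove that this policy delivers the bounding function end to end, and that no causal policy can do so with smaller batteries. Both statements hold up to $\epsilon z$ plus a constant in the backlog at probability $e^{-z}$ (Theorems 2 and 3). This is the main result. It gives an exact criterion for large batteries, and a replacement for the service curve theorem of [1] for constant-rate curves (Corollaries 1 and 2).
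- We show that optimal sizing for each threshold separately can underestimate the battery cost by an unbounded factor (Theorem 4).
- For one node with i.i.d. traffic independent of energy and service, we give a sufficient battery size for any delay tail. Its exponent is optimal for a single deadline (Theorem 5).

Section II fixes notation, and Section III presents the energy model and the policy. Sections IV and V treat a single node and a network, and Section VI treats delay under independence. Sections VII and VIII discuss related work and open questions. All lemmas are proved in the Appendix.

## II. Basic Notations

Time is slotted. We write $[x]^+=\max\{x,0\}$ and $f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}$. Cumulative arrivals and departures are $A(t)$ and $A^*(t)$, both zero at time 0, and $A(s,t)=A(t)-A(s)$. The delay is $D(t)=\inf\{d\ge0:A^*(t+d)\ge A(t)\}$.

As in [2], a flow has the *v.b.c. arrival curve* $\alpha$ with bounding function $f$ if, for all $t,x\ge0$,
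$$\mathrm{Prob}\{\max_{s\le t}[A(s,t)-\alpha(t-s)]>x\}\le f(x).$$
A system provides the *weak stochastic service curve* $\beta$ with bounding function $g$ if, for all $t,x\ge0$,
$$\mathrm{Prob}\{A\otimes\beta(t)-A^*(t)>x\}\le g(x).$$

**Definition 1.** A *target* is a nondecreasing function $X:(0,\infty)\to[0,\infty]$. A process $Q$ *meets* $X$ if $\mathrm{Prob}\{Q(t)>X(z)\}\le e^{-z}$ for all $t\ge0$ and $z>0$.

Having a nonincreasing bounding function $g$ is equivalent to meeting $X(z)=\inf\{x\ge0:g(x)\le e^{-z}\}$. We call $z$ the *level*, and write $X+\epsilon z+K$ for the target $z\mapsto X(z)+\epsilon z+K$.

## III. Stochastic Energy Model and Residual Energy

### A. Charging and Discharging Model

A flow crosses nodes $1,\dots,N$. In slot $t$, an amount $a(t)$ of data arrives. Node $i$ harvests $c_i(t)$ from all its sources together, and could serve $s_i(t)$ if energy were free. Its power-rate function $\mathcal P_i$ is nondecreasing and lower semicontinuous, with $\mathcal P_i(0)=0$ and $\mathcal P_i(x)>0$ for $x>0$. This allows convex costs as well as a fixed cost for being on. The variables $a(t)$, $c_i(t)$, $s_i(t)$ and $\mathcal P_i(s_i(t))$ lie in $[0,M]$, where $M\ge1$, and are adapted to a filtration $(\mathcal F_t)$.

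A *policy* offers service $x_i(t)\in[0,s_i(t)]$ and pays $\mathcal P_i(x_i(t))$ for it. It is *causal* if $x_i(t)$ is $\mathcal F_t$-measurable. Battery $i$ has capacity $B_i$ and starts full. Its remaining energy is $E_i(t)=B_i-u_i(t)$, where $u_i(0)=0$ and
$$u_i(t)=[u_i(t-1)+\mathcal P_i(x_i(t))-c_i(t)]^+.\tag{1}$$
Every policy must keep $E_i(t)\ge0$.

The output of node $i$ is $A_i(t)=\min\{A_{i-1}(t),A_i(t-1)+x_i(t)\}$, with $A_0=A$ and $A_N=A^*$. The backlog $Q_i=A-A_i$ in the first $i$ nodes satisfies $Q_0\equiv0$, $Q_i(0)=0$ and
$$Q_i(t)=\max\{Q_{i-1}(t),\ Q_i(t-1)+a(t)-x_i(t)\}.\tag{2}$$
The end-to-end backlog is $Q=Q_N$.

A *price* is a pair $\lambda=(\theta,\eta)\ge0$, of size $|\lambda|=\theta+\eta$. Put
$$\xi_i(t;\lambda)=\min_{0\le x\le s_i(t)}\{\theta(a(t)-x)+\eta(\mathcal P_i(x)-c_i(t))\}.$$
By (1) and (2), every policy satisfies
$$\theta[Q_i(t)-Q_i(t-1)]+\eta[u_i(t)-u_i(t-1)]\ge\xi_i(t;\lambda).\tag{3}$$

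**Definition 2.** The system is *regular* if every node satisfies two conditions.

- **(A1)** For each price $\lambda$ there is a number $H_i(\lambda)$ such that
$$\frac1m\ln\mathbb E\Big[\exp\sum_{j=t+1}^{t+m}\xi_i(j;\lambda)\,\Big|\,\mathcal F_t\Big]\to H_i(\lambda)\quad(m\to\infty),$$
uniformly in $t$ and in the sample point.
- **(A2)** There is $\nu>0$ such that $H_i(\lambda)<0$ whenever $0<|\lambda|\le\nu$.

Regularity is assumed throughout.

**Remark 1.** These conditions differ from the envelope conditions of [1], and some change is needed. A source that harvests nothing satisfies the charging model of [1] with lower curve 0, upper curve $t$ and zero bounding functions. Take $\mathcal P(x)=x$ and the deterministic energy-oblivious curve $t$. Theorem 2 of [1] then promises the deterministic service curve $\min\{t,t^2/2\}$, although the node can send nothing.

**Remark 2.** Condition (A1) holds if the vector of all inputs is i.i.d. over time, with $H_i=\ln\mathbb Ee^{\xi_i}$. It also holds if this vector is modulated by an irreducible finite Markov chain, possibly periodic. In that case $e^{H_i}$ is the Perron root of the tilted transition matrix, whose positive eigenvector gives the uniformity. The coordinates may depend on each other arbitrarily, so all nodes may share the same weather.

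Condition (A2) says that the load is strictly sustainable. For i.i.d. inputs it follows from Hoeffding's lemma whenever some stationary rule has $\mathbb Ex>\mathbb Ea$ and $\mathbb E\mathcal P_i(x)<\mathbb Ec_i$.

### B. The Battery Cost of a Target

Let $\Gamma_i=\{\lambda:H_i(\lambda)>0\}$. For $v\ge0$ define
$$W_i(v)=\sup\Big\{\frac{[1-\theta v]^+}{\eta}:(\theta,\eta)\in\Gamma_i,\ \eta>0\Big\},\tag{4}$$
with $\sup\emptyset=0$. Let $v_i^*=\inf\{v\ge0:W_i(v)<\infty\}$.

**Lemma 1.**

1. $H_i$ is $M$-Lipschitz and convex along rays, and $H_i(0)=0$. The convergence in (A1) is uniform over $\mathcal F_t$-measurable prices in any bounded set.
2. $W_i$ is convex, nonincreasing and lower semicontinuous. There is $v_0>0$ such that $\theta v_0\ge1$ on every $\Gamma_i$, so $W_i(v_0)=0$.
3. If $W_i(v)\le w<\infty$ and $\theta v+\eta w\le1$, then $H_i(\theta,\eta)\le0$.
4. Given $\epsilon\in(0,1)$ and $\nu'>0$, there is $\kappa>0$ such that $|\lambda|\ge\nu'$ and $H_i(\lambda/(1-\epsilon))\le0$ imply $H_i(\lambda)\le-\kappa$.

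Fix such a $v_0$.

**Definition 3.** Let $\check X$ be the greatest convex function on $[0,\infty)$ that vanishes at 0, has slopes in $[0,v_0]$, and is at most $X$. The *battery cost* of $X$ at node $i$ is
$$\mathcal B_i(X)=\int_0^\infty W_i(\check X'(z))\,dz.\tag{5}$$

**Remark 3.** One can read $W_i(v)$ as the storage needed to lower the violation probability by a factor $e$ while allowing $v$ more units of backlog. Costs scale linearly: $nX(z/n)$ has cost $n\mathcal B_i(X)$. A requirement at a single threshold $x$ and level $z$ is the target equal to $x$ up to $z$ and infinite afterwards. Its cost is
$$zW_i(x/z).\tag{6}$$

**Lemma 2.** If targets $X_j\ge X$ decrease with $j$ and converge to $X$ at every positive rational, then $\mathcal B_i(X)\le\liminf_j\mathcal B_i(X_j)$.

### C. A Discharging Policy and Its Remaining Energy

Fix $\epsilon\in(0,1/2)$ and a target with finite costs. Let $v(z)=\check X'(z)+\epsilon$, using right derivatives, and put $v(z)=v(0)$ for $z<0$. Finite cost forces $v(z)\ge v_i^*+\epsilon$. For a length $L$ chosen below, define a backlog curve and discharging curves on $\mathbb R$ by
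$$Y(z)=\frac1L\int_z^{z+L}\!\!\int_0^{\alpha/(1-\epsilon)}v(\zeta)\,d\zeta\,d\alpha,\qquad U_i(z)=\frac1L\int_z^{z+L}\!\!\int_0^{\alpha/(1-\epsilon)}W_i(v(\zeta))\,d\zeta\,d\alpha.$$
Both are nonnegative for $z\ge0$, and $U_i\le\mathcal B_i(X)$.

The constant $V=2\max\{v_0+1,\max_iW_i(v_i^*+\epsilon)\}$ is finite and independent of $X$. We have $\epsilon\le Y'\le V$ and $0\le U_i'\le V$, and both derivatives are $(V/L)$-Lipschitz. The pair $(1-\epsilon)(Y',U_i')$ is an average of pairs $(v,W_i(v))$. Jensen's inequality therefore gives
$$W_i\big((1-\epsilon)Y'\big)\le(1-\epsilon)U_i'.\tag{7}$$

The policy has two parameters, a frame length $m$ and a cutoff $\bar r\ge1$. With $\Omega=mM$, set
$$h_0=\frac{\Omega(\bar r+2)+1}{\epsilon},\qquad\delta=(\Omega+Vh_0)^2,\qquad L=V(\bar r+2)h_0^2.\tag{8}$$

**Definition 4 (level policy).** Node $i$ keeps a level $z_i$ and an energy excess $y_i$, both initially 0. Put $z_0\equiv0$. In a frame that starts with $(z_i,y_i)=(z,y)$, let $r=y/\delta$.

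- If $r<\bar r$, the node offers in each slot the smallest maximizer of $x-r\mathcal P_i(x)$ on $[0,s_i(t)]$. Otherwise it offers nothing.
- At the end of the frame it forms the frame totals $\Delta_1=\sum(a-x_i)$ and $\Delta_2=\sum(\mathcal P_i(x_i)-c_i)$. It computes $z'$ and $y'$ from
$$\begin{aligned}(Y+rU_i)(z')&=(Y+rU_i)(z)+\Delta_1+r\Delta_2+1,\\ y'&=[y+\Delta_2-U_i(z')+U_i(z)]^+.\end{aligned}\tag{9}$$
- Its new state is $(\max\{z',z_{i-1}\},y')$, where $z_{i-1}$ is the upstream level at the start of the frame.

Levels are thus nonnegative. Besides local observations, a node needs only the upstream level and the frame's total arrivals.

**Lemma 3.** Let $\Omega\ge1$ be arbitrary in (8), and put $\rho(y)=y^2/(2\delta)$. Suppose $0\le y\le(\bar r+1)\delta$ and $|\Delta_1|,|\Delta_2|\le\Omega$. Suppose also that $\Delta_1\ge0\ge\Delta_2$ if $r\ge\bar r$. Then (9) gives $y'\le(\bar r+1)\delta$ and
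$$\Delta_1+\rho(y')-\rho(y)\le Y(z')-Y(z),\tag{10}$$
$$z'-z\le\frac{\Delta_1+r\Delta_2+2}{Y'(z)+rU_i'(z)}.\tag{11}$$

By induction, the lemma applies in every frame. In particular, $\rho(y_i)\le\rho_0:=(\bar r+1)^2\delta/2$.

**Theorem 1.** In a regular system there are $\bar r$, $m$ and $K$, depending on $\epsilon$ but not on $X$, with the following property. If $B_i\ge\mathcal B_i(X)+K$ for all $i$, the level policy keeps $E_i(t)\ge0$ at all times. Moreover, $\mathbb Ee^{z_i}\le2^i$ at each frame boundary, and for all $t$ and $z>0$,
$$\mathrm{Prob}\{E_i(t)<B_i-U_i(z+i\ln2)-K\}\le e^{-z}.$$

*Proof.* At the start of a frame let $\theta=1/(Y'(z)+rU_i'(z))\le1/\epsilon$ and $\lambda=(\theta,\eta)=(\theta,r\theta)$. Then $\theta Y'+\eta U_i'=1$, so $|\lambda|\ge1/V$. By (7) and Lemma 1(3), $H_i(\lambda/(1-\epsilon))\le0$. Lemma 1(4) gives $H_i(\lambda)\le-\kappa$, with $\kappa$ independent of $X$, $\bar r$ and $m$.

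Let $\psi_i(r)=\max_{0\le x\le M}\{x-r\mathcal P_i(x)\}$. This tends to 0 as $r\to\infty$, because $\psi_i(r)\le\max\{x_0,M-r\mathcal P_i(x_0)\}$ for each $x_0\in(0,M]$. Choose $\bar r$ with $\psi_i(\bar r)\le\epsilon\kappa/4$ for all $i$. Whether the node is active or idle,
$$\theta(\Delta_1+r\Delta_2)\le\sum_{\text{frame}}\xi_i(t;\lambda)+m\kappa/4.$$
The price now lies in a fixed bounded set. By (11) and Lemma 1(1), we can choose $m$ so large that
$$\ln\mathbb E[e^{z'-z}\mid\text{past}]\le\frac2\epsilon+\frac{m\kappa}4+m\Big(-\kappa+\frac\kappa4\Big)\le-\ln2.$$
The new level thus has exponential moment at most $\frac12\mathbb Ee^{z_i}+\mathbb Ee^{z_{i-1}}$. Induction over frames gives $\mathbb Ee^{z_i}\le2^i$.

By (1), a frame takes $u_i$ to at most $\max\{u_i+\Delta_2,mM\}$. By (9), $U_i(z)+y+\Delta_2\le U_i(z')+y'$. Hence $u_i\le U_i(z_i)+y_i+mM$ at every boundary, by induction. During the following frame, $u_i\le U_i(z_i)+K$ with $K=(\bar r+1)\delta+2mM$. The energy claims follow from $U_i\le\mathcal B_i(X)$ and Markov's inequality. ∎

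## IV. Limits on the Service Guarantee of a Single Node

We next show that each node needs its battery cost, whatever the other nodes do. The argument builds a shortage in stages. A causal node cannot know whether another stage will follow, so it must keep its promise at the end of each one. We fix a node and omit $i$ from $\xi,H,\Gamma,W,v^*,u,B$ and $\mathcal B$.

**Lemma 4.** For $\lambda\in\Gamma$ there is $K_0\ge1$ with the following property. Let $T$ be a bounded stopping time, and let $\ell\ge0$ be bounded and $\mathcal F_T$-measurable. Given $\mathcal F_T$, with probability at least $e^{-\ell}/K_0$ there is $T'\in[T,T+K_0(\ell+1)]$ such that $\sum_{T<t\le T'}\xi(t;\lambda)\ge\ell$.

**Lemma 5.** For a finite set $F\subset\Gamma$ and $\epsilon'\in(0,1)$ there is $K_1\ge0$ with the following property. Suppose $Q$ meets $X$ under a causal policy. Let $n\le|F|$, let $\lambda_1,\dots,\lambda_n\in F$, and let $0=\zeta_0<\dots<\zeta_n$. Put $\ell_k=[(1-\epsilon')\zeta_k-K_1]^+$. With positive probability there are times $0=T_0\le\dots\le T_n$ such that, for $1\le k\le n$,
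$$\sum_{T_{k-1}<t\le T_k}\xi(t;\lambda_k)\ge\ell_k-\ell_{k-1},\qquad Q_i(T_k)\le X(\zeta_k).$$

**Theorem 2.** For each node of a regular system and each $\epsilon>0$ there is $K$, independent of the target and the batteries, such that the following holds. If $Q$ meets $X$ under a causal policy, then
$$B\ge\mathcal B(X+\epsilon z+K).$$

*Proof. Step 1: a lower bound on $X$.* We claim that, for a constant $K_2$,
$$X(z)\ge(v^*-\epsilon/2)z-K_2.\tag{12}$$
This is trivial if $v^*\le\epsilon/2$. Otherwise $W(v^*-\epsilon/8)=\infty$, so $\Gamma$ contains prices with $\theta<1/(v^*-\epsilon/8)$ and $\eta\to0$. A limit point $(\theta,0)$ has $\theta\ge1/v_0$ and $H(\theta,0)\ge0$.

Since $H(\cdot,0)$ is convex and negative on $(0,\nu]$, it is positive at $\theta'=1/(v^*-\epsilon/4)>\theta$. Lemma 5 with the single price $(\theta',0)$, together with (3), gives $\theta'X(z)\ge(1-\epsilon')z-K_1$. A small $\epsilon'$ yields (12).

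*Step 2: finitely many prices.* Consider the points $g_j=v^*+\epsilon/2+j\epsilon/4$, $j\ge0$, at which $W$ is positive. There are finitely many, and $W(g_j)<\infty$. Convexity and $W(v_0)=0$ give $W(g_j-\epsilon/4)>W(g_j)$. So we can pick a price in $\Gamma$ with $\eta>0$ and $(1-\theta(g_j-\epsilon/4))/\eta\ge W(g_j)$. Let $F$ be the set of these prices. By monotonicity,
$$\max_{(\theta,\eta)\in F}\frac{1-\theta(v-\epsilon/2)}{\eta}\ge W(v)\quad\text{if }v\ge v^*+\epsilon/2\text{ and }W(v)>0.\tag{13}$$

*Step 3: an upper bound on the cost.* Let $X^+=X+\epsilon z+K$ with $K\ge K_2$. For a finite set $Z$ of levels, let $X_Z(z)$ be the value of $X^+$ at the least point of $Z\cap[z,\infty)$, or $\infty$ if there is none. By Lemma 2, it suffices to prove $B\ge\mathcal B(X_Z)$ for every $Z$.

The function $\check X_Z$ follows the lower convex hull of the origin and the finite points $(\zeta,X^+(\zeta))$, $\zeta\in Z$, while the slope is below $v_0$. It then continues with slope $v_0$. By (12), the slopes of the hull are at least $v^*+\epsilon/2$. The linear pieces of positive cost form an initial interval, which we may assume is nonempty.

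On each such piece choose a maximizer in (13). As the slope increases, the ratio $\mu=\theta/\eta$ of the maximizer cannot increase. Maximizers with equal ratios coincide, since they define parallel lines in $v$. Merge consecutive pieces that have the same price. This gives $n\le|F|$ stages, with prices $\lambda_k$ and endpoints $0=\zeta_0<\dots<\zeta_n$, where $\check X_Z(\zeta_k)=X^+(\zeta_k)$ for $k\ge1$.

Put $\mu_{n+1}=0$. Integrating (13) and summing by parts,
$$\mathcal B(X_Z)\le\sum_{k=1}^n\frac{\zeta_k-\zeta_{k-1}}{\eta_k}-\sum_{k=1}^n(\mu_k-\mu_{k+1})\Big(X(\zeta_k)+\frac{\epsilon\zeta_k}2+K\Big).\tag{14}$$

*Step 4: a lower bound on the battery.* Take a sample path given by Lemma 5 for these stages. Summing (3) over stage $k$ gives
$$u(T_k)-u(T_{k-1})\ge\frac{\ell_k-\ell_{k-1}}{\eta_k}-\mu_k[Q_i(T_k)-Q_i(T_{k-1})].$$
Add these inequalities and use $u(T_n)\le B$, $\mu_k\ge\mu_{k+1}$ and $Q_i(T_k)\le X(\zeta_k)$:
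$$B\ge\sum_{k=1}^n\frac{\ell_k-\ell_{k-1}}{\eta_k}-\sum_{k=1}^n(\mu_k-\mu_{k+1})X(\zeta_k).\tag{15}$$
The differences $\zeta_k-\ell_k$ are nondecreasing and at most $\epsilon'\zeta_k+K_1$. Let $\mu_*$ and $\eta_*$ be the least values of $\mu$ and $\eta$ on $F$; both are positive. Subtracting (14) from (15),
$$B-\mathcal B(X_Z)\ge\mu_*(\epsilon\zeta_n/2+K)-(\epsilon'\zeta_n+K_1)/\eta_*.$$
This is nonnegative if we first choose $\epsilon'\le\epsilon\mu_*\eta_*/2$ and then $K\ge K_1/(\mu_*\eta_*)$. Neither choice depends on $X$, $Z$ or the batteries. ∎

## V. Stochastic Service Guarantee for a Tandem Network

### A. The Achievable Bounding Functions

**Theorem 3 (main result).** Consider a regular tandem of $N$ nodes with bounded inputs and initially full batteries. For each $\epsilon>0$ there is $K$ such that, for all targets $X$ and all battery sizes:

- **(a)** If $B_i\ge\mathcal B_i(X)+K$ for all $i$, then $Q$ meets $X+\epsilon z+NK$ under a causal policy.
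- **(b)** If $Q$ meets $X$ under a causal policy, then $B_i\ge\mathcal B_i(X+\epsilon z+K)$ for all $i$.

The constant depends only on $\epsilon$, $M$, the functions $\mathcal P_i$ and $H_i$, and the convergence rates in (A1). If these are the same at all nodes, it does not depend on $N$.

*Proof.* Part (b) is Theorem 2. It remains true when $K$ is increased, since a process that meets a target meets every larger one.

For (a), use the level policy, and let $J=\rho_0+mM$. We claim that at every frame boundary
$$Q_i+\rho(y_i)\le Y(z_i)+iJ,\qquad0\le i\le N,\tag{16}$$
where $y_0=0$. This is clear at time 0, and at all times for $i=0$.

Unroll (2) over one frame, noting that $Q_{i-1}$ grows by at most $a(t)$ in slot $t$. The value of $Q_i$ at the end of the frame is at most
$$\max\{Q_i+\Delta_1,\ Q_{i-1}+mM\},$$
with the backlogs evaluated at its start. For the first term, (10) and (16) give
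$$Q_i+\Delta_1+\rho(y')\le Y(z')+iJ.$$
For the second, (16) at node $i-1$ gives
$$Q_{i-1}+mM+\rho(y')\le Y(z_{i-1})+iJ.$$
The new level is $\max\{z',z_{i-1}\}$, so (16) is preserved.

Within a frame, $Q$ grows by at most $mM$. By Theorem 1, $z_N\le z+N\ln2$ with probability at least $1-e^{-z}$. The function $\check X(\zeta)+\epsilon\zeta$ is $(v_0+1)$-Lipschitz, and $Y(z)$ is at most its value at $(z+L)/(1-\epsilon)$. So, with that probability,
$$Q(t)\le\check X(z)+(2v_0+3)\epsilon z+2(v_0+1)(L+N\ln2)+NJ+mM.$$
Running the policy with a sufficiently smaller $\epsilon$ proves (a). ∎

**Corollary 1.** In the setting of Theorem 3, the following are equivalent for a target $X$ and numbers $b_i\ge0$.

1. $b_i\ge\mathcal B_i(X)$ for all $i$.
2. For each $\epsilon>0$ and all large $n$, batteries of sizes $n(b_i+\epsilon)$ admit a causal policy under which $Q$ meets $nX(z/n)+\epsilon(z+n)$.

*Proof.* By Remark 3, Theorem 3(a) shows that 1 implies 2. Conversely, take $n$ so large that Theorem 3(b) holds with $K=\epsilon n$. It gives $b_i+\epsilon\ge\mathcal B_i(X+2\epsilon z+2\epsilon)$. Let $\epsilon\downarrow0$ and apply Lemma 2. ∎

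**Remark 4.** At this scale, each battery can be sized separately, for the whole end-to-end target. There is no need to divide the backlog allowance among the nodes, even when their harvests are dependent.

### B. Service Curve, Backlog and Delay

**Corollary 2.** Suppose the system is regular for the constant input $a\equiv R$, and compute costs and $K$ for this input. If $B_i\ge\mathcal B_i(X)+K$ for all $i$, one causal policy provides *every* flow with the weak stochastic service curve $Rt$ and bounding function
$$g(x)=\inf\big(\{1\}\cup\{e^{-z}:X(z)+\epsilon z+NK\le x\}\big).$$
A flow with v.b.c. arrival curve $Rt$ and bounding function $f$, however it depends on the harvest, then satisfies
$$\mathrm{Prob}\{A(t)-A^*(t)>x\}\le f\otimes g(x),\qquad\mathrm{Prob}\{D(t)>d\}\le f\otimes g(Rd)$$
for $x\ge0$ and integers $d\ge0$.

Conversely, if a causal policy provides every flow with the curve $Rt$ and a bounding function whose target is $X$, then $B_i\ge\mathcal B_i(X+\epsilon z+K)$ for all $i$.

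*Proof.* Run the policy of Theorem 3 as if the input were $a\equiv R$, and let $Q$ be the backlog of this virtual input. Let $S(s,t)\ge0$ be the minimum of $\sum_i\sum_{t_{i-1}<j\le t_i}x_i(j)$ over $s=t_0\le\dots\le t_N=t$. Unrolling the output recursion gives, for any flow,
$$A^*(t)=\min_{s\le t}\{A(s)+S(s,t)\}.$$
For the virtual input this shows $S(s,t)\ge R(t-s)-Q(t)$, which gives the service curve.

Put $G=\max_{s\le t}[A(s,t)-R(t-s)]$. The backlog is at most $G+Q(t)$. If $D(t)>d$, then $A(s,t)>S(s,t+d)$ for some $s<t$, so $G+Q(t+d)>Rd$. The union bound gives both inequalities. For the converse, apply Theorem 3(b) to $A(t)=Rt$. ∎

The sample-path service model used in [1] follows on a horizon $t$ with bounding function $tg$, by the union bound.

### C. The Danger of Sizing for a Single Threshold

One might size a battery optimally for each threshold and then take the largest answer. This can be wrong by any factor.

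**Theorem 4.** Consider one node with $a\equiv1$, $s\equiv2$, $\mathcal P(x)=x^2$, and i.i.d. harvests uniform on $\{0,32\}$. Let $\gamma=\ln2$ and $X(z)=[z/\gamma-\sqrt{z/\gamma}]^+$. Each single-threshold requirement $(X(z),z)$ has cost at most 2. The requirements at all levels up to $Z>\gamma$ together have cost at least $\frac14\ln(Z/\gamma)$, and $\mathcal B(X)=\infty$.

*Proof.* The system is regular by Remark 2, with the rule $x=2$. We first show that
$$\tfrac1\gamma\big([1-\gamma v]^+\big)^2\le W(v)\le\tfrac2\gamma\big([1-\gamma v]^+\big)^2.\tag{17}$$
If $\theta\ge4\eta$, the choice $x=2$ shows $H\le0$. Otherwise,
$$H=\theta-\frac{\theta^2}{4\eta}-\gamma+\ln(1+e^{-32\eta}).$$
Put $x=1-\gamma v$. If $x>0$, the price $\eta=\gamma/(x(2-x))$, $\theta=2x\eta$ lies in $\Gamma$ and has $(1-\theta v)/\eta=x^2/\gamma$. This is the lower bound.

For the upper bound, convexity gives $\ln(1+y^2)\le\gamma y$ on $[0,1]$. Hence $\ln(1+e^{-32\eta})\le\gamma/(1+16\eta)$, and every price in $\Gamma$ satisfies
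$$\eta\ge\theta-\frac{\theta^2}{4\eta}>\gamma\Big(1-\frac1{1+16\eta}\Big).$$
The outer inequality gives $1+16\eta>16\gamma>11$, so $\tau:=\theta/\gamma>0.9$. Then $\gamma\tau^2/8>1/16$, and the inner inequality gives $\tau>1+\gamma\tau^2/(8\eta)$. Therefore
$$1-\theta v=1-\tau+\tau x<\tau x-\frac{\gamma\tau^2}{8\eta}\le\frac{2\eta([x]^+)^2}{\gamma},$$
which proves (17).

Write $w=z/\gamma$. Since $1-\gamma X(z)/z=\min\{1,w^{-1/2}\}$, the cost (6) is at most 2. The target is convex with slopes at most $1/\gamma\le v_0$, so $\check X=X$. This remains true on $[0,Z]$ when the higher levels are dropped. For $w>1$ we have $1-\gamma X'=1/(2\sqrt w)$. The cost up to level $Z$ is thus at least $\int_1^{Z/\gamma}dw/(4w)$. ∎

**Remark 5.** At scale $n$, in the sense of Corollary 1, a battery of size $2n$ supports any one point of this target, while no fixed multiple of $n$ supports all of it.

The example also shows the gain over preset power rules. Suppose a node sends at rate at least 1 while its energy lasts. It delivers at most $B+1$ units during an initial run of empty harvests, and a run of $t$ slots has probability $2^{-t}$. To meet the threshold $n(w-\sqrt w)$ at level $n\gamma w$, with $w>1$, it therefore needs $B\ge n\sqrt w-2$.

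## VI. Further Improvement on Delay Bounds

The delay bound in Corollary 2 reserves a fixed rate for the flow. Independence allows a direct treatment. In this section $N=1$, and the $a(t)$ are i.i.d. with mean $\bar a>0$. The harvest and the available service are adapted to a filtration $(\mathcal E_t)$ independent of the arrivals, and $\mathcal F_t$ is generated by $\mathcal E_t$ and $a(1),\dots,a(t)$.

Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta a(1)}$, so that $\bar a\le\Lambda'\le M$ on $[0,\infty)$. Define $\tilde W$ by (4) with $\Lambda(\theta)v$ in place of $\theta v$. Define $\tilde{\mathcal B}$ by Definition 3 with $\tilde W$ and $v_0/\bar a$ in place of $W$ and $v_0$.

**Theorem 5.** For a regular single node with independent i.i.d. traffic:

- **(a)** For each $\epsilon>0$ there is $K$ such that, for every target with $B\ge\tilde{\mathcal B}(X)+K$, the delay meets $X+\epsilon z+K$ under a causal policy.
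- **(b)** Let $b,d>0$ and $I=\inf_{(\theta,\eta)\in\Gamma}\{\Lambda(\theta)d+\eta b\}$. With $B=nb$, all policies, causal or not, satisfy
$$\limsup_{n\to\infty}-\frac1n\ln\sup_t\mathrm{Prob}\{D(t)>nd\}\le I.$$
Causal policies achieve every exponent below $I$.

*Proof of (a).* Construct $Y$ and $U$ from $\tilde W$. Put $\bar\tau=m\lceil M/\bar a\rceil$, and use $\Omega=\max\{mM,\bar\tau\}$ in (8). Besides $(z,y)$, keep a pointer $p$, initially 0, such that all data that arrived by slot $p$ has departed.

In a frame starting at time $t_0\ge p$, set
$$\phi=\frac1{Y'(z)+rU'(z)},\qquad\theta=\Lambda^{-1}(\phi),\qquad\eta=r\phi.$$
Offer the smallest maximizer of $\theta x-\eta\mathcal P(x)$ if $r<\bar r$, and nothing otherwise. Let $\Sigma$ be the total offered. Let $\tau$ be the least $j\ge0$ with $A(p,p+j)>\Sigma-M$, truncated at $\bar\tau$. Then $A(p,p+\tau)\le\Sigma$, so we may move the pointer to $\min\{p+\tau,t_0\}$.

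Use (9) with $\Delta_1=m-\tau$ if $p+\tau\le t_0$, and with $\Delta_1=m-\bar\tau$ otherwise. The new state is $([z']^+,y')$. Lemma 3 applies, since an idle frame has $\tau=0$. The energy argument in Theorem 1 is unchanged. The lag $q=t_0-p$ moves to at most $\max\{q+\Delta_1,m\}$, so (10) gives
$$q+\rho(y)\le Y(z)+\rho_0+m\tag{18}$$
at every boundary.

We next bound the level. Define $\epsilon'\le\epsilon$ by $\frac{\epsilon'}{1-\epsilon'}=\frac{\bar a}M\cdot\frac\epsilon{1-\epsilon}$. The bounds on $\Lambda'$ give $\Lambda(\theta/(1-\epsilon'))\le\phi/(1-\epsilon)$. Lemma 1(3) holds for $\tilde W$ with $\Lambda(\theta)v$ in place of $\theta v$, by the same proof. Hence (7) gives $H(\lambda/(1-\epsilon'))\le0$ for $\lambda=(\theta,\eta)$. Since $|\lambda|\ge1/(MV)$, Lemma 1(4) gives $H(\lambda)\le-\kappa$.

The state depends on the arrivals only through those up to $p$. Given the whole environment, $p$ is a stopping time for the arrivals, so the later arrivals are still i.i.d. Apply optional stopping to $e^{\theta A(p,p+j)-\phi j}$, and use $\phi\bar\tau\ge\theta mM\ge\theta\Sigma$. Conditionally on the environment and the arrivals up to $p$,
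$$\mathbb Ee^{-\phi\tau}\le e^{-\theta(\Sigma-M)}+e^{-\phi\bar\tau}\le2e^{-\theta(\Sigma-M)}.$$
Let $\xi^0=\xi-\theta a$, which depends only on the environment and the price. Since $\eta/\theta\ge r\bar a$,
$$\eta\Delta_2-\theta\Sigma\le\sum_{\text{frame}}\xi^0+m\theta\psi(\bar r\bar a).$$
Combining these bounds with (11) and $\Delta_1\le m-\tau$, the conditional mean of $e^{z'-z}$, given $\mathcal E_{t_0}$ and the arrivals up to $p$, is at most
$$2e^{2\phi+\theta M+m\theta\psi(\bar r\bar a)}\cdot e^{m\Lambda(\theta)}\,\mathbb E\big[e^{\sum\xi^0}\mid\mathcal E_{t_0}\big],$$
with the price held fixed in the last expectation. By independence, the last two factors form the conditional moment generating function in (A1). Also $\phi\le1/\epsilon$ and $\theta\le1/(\epsilon\bar a)$. Choosing $\bar r$ and then $m$ large makes the product at most $1/2$. Thus $\mathbb Ee^z\le2$ at each boundary.

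If $D(t)>d$, then $p<t$ at the last boundary not after $t+d$, so $q>d-m$ there. Now (18) and the final estimate in the proof of Theorem 3 give (a).

*Proof of (b).* Fix $\lambda\in\Gamma$ and put $d_n=\lceil nd\rceil$. Let
$$G_t=\theta A(t)+\sum_{j\le t+d_n}\xi^0(j;\lambda).$$
If $D(t)\le d_n$, then $A(t)\le\sum_{j\le t+d_n}x(j)$. Hence $G_t\le\eta\sum_{j\le t+d_n}(\mathcal P(x(j))-c(j))\le\eta nb$.

The increments of $G$ satisfy (A1) with limit $H(\lambda)$, uniformly in $n$, for the filtration generated by $\mathcal E_{t+d_n}$ and the first $t$ arrivals. They are bounded by $M|\lambda|$, and $-M|\lambda|d_n\le G_0\le0$. The proof of Lemma 4 therefore applies, with $\ell=\eta nb+1-G_0$. So $G$ exceeds $\eta nb$ within $O(n)$ slots with probability at least $e^{-\eta nb-1}\mathbb Ee^{G_0}/K_0$. Furthermore,
$$\ln\mathbb Ee^{G_0}=d_n(H(\lambda)-\Lambda(\theta))+o(n)\ge-nd\Lambda(\theta)-o(n).$$
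Dividing by the $O(n)$ possible times and optimizing over $\lambda$ proves the bound.

Finally, let $0<z<I$. By homogeneity there are $d'<d$ and $b'<b$ with $z\le\Lambda(\theta)d'+\eta b'$ on $\Gamma$. Then $z\tilde W(d'/z)\le b'$. Apply (a) to the single threshold $nd'$ at level $nz$, with $\epsilon z<d-d'$. ∎

## VII. Related Work

Earlier studies either take the demand on a store as given or control it.

In the first group, Wang *et al.* [4] use stochastic network calculus to bound the reliability of a renewable supply with storage. Ghiassi-Farrokhfal *et al.* [5] include storage imperfections. Deulkar *et al.* [6] and, recently, Koksal *et al.* [7] size storage by large deviations. These models have no choice of rate through a power-rate function, so the conflict between thresholds does not arise.

In the second group, Huang and Neely [13] and Shaviv and Özgür [14] optimize long-run averages. Closer to tail guarantees, Srivastava and Koksal [8] trade the battery discharge exponent against the buffer overflow exponent for a constant-power scheme in heavy traffic. Akın and Gursoy [9] derive the effective capacity under a preset energy demand. Theorem 3 ranges over all causal policies, all bounding functions and all loads satisfying (A2).

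The closest methods come from large-deviations scheduling. Stolyar [10] and Venkataramanan and Lin [11] obtain optimal overflow exponents, the latter by minimizing the drift of a Lyapunov function. Venkataramanan *et al.* [12] treat end-to-end backlog. Viewing discharge as a second queue makes the single-threshold formula (6) a natural analogue of those results, and we do not claim it as a contribution. What is added here is the cost (5) of all thresholds together, which by Theorem 4 cannot be bounded by the largest single-threshold cost.

Several tools are borrowed. Pricing energy by a queue-like variable is familiar from Lyapunov optimization [13]. Exponential martingale bounds go back to Kingman [17] and Ross [18]. The recursion for $\mathbb Ee^{z_i}$ adapts the moment generating function calculus of Chang [3] and Fidler [16], and the service process in Corollary 2 is Chang's dynamic server. The convex minorant resembles the taut string of Zafer and Modiano [15], drawn over probability levels instead of time.

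## VIII. Conclusion and Future Work

For regular tandems with bounded inputs and initially full batteries, one integral per node determines which backlog tails, and which bounding functions for a constant-rate service curve, causal control can provide. The answer holds uniformly up to $\epsilon z$ and additive constants, and is exact in the large-battery limit.

Several questions remain. Our constants are not optimized, and the policy uses the input statistics. We have not characterized nonlinear service curves. For delay with random traffic, our converse covers one node and one deadline, and the full set of achievable delay tails is open.

## Appendix

### A. Proof of Lemma 1

(1) The function $\xi_i(t;\cdot)$ is a minimum of linear forms with coefficients in $[-M,M]$. It is therefore $M$-Lipschitz and positively homogeneous. The expressions in (A1) are then $M$-Lipschitz, zero at the origin, and convex along rays. These properties pass to the limit. Approximating a price by a point of a finite net gives the uniformity.

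(2) $W_i$ is a supremum of continuous, convex, nonincreasing functions. Suppose $(\theta,\eta)\in\Gamma_i$ and $\theta\le\nu/2$. Then $\eta>\nu/2$ by (A2). Since $\xi_i(t;0,\eta)=-\eta c_i(t)$ is nonincreasing in $\eta$,
$$0<H_i(\theta,\eta)\le M\theta+H_i(0,\nu/2).$$
The last term is negative, so $\theta$ is bounded away from 0 on $\Gamma_i$.

(3) Suppose $H_i(\theta,\eta)>0$. By continuity, we can shrink the price slightly and then increase $\eta$ slightly, to get a price in $\Gamma_i$ with $\eta>0$ and $\theta v+\eta w<1$. This gives $W_i(v)>w$, a contradiction.

(4) Let $\nu_1=\min\{\nu,\nu'\}$, and let $-\kappa_0<0$ be the maximum of all $H_i$ on $|\lambda|=\nu_1$. The price $\lambda$ is a convex combination of $\nu_1\lambda/|\lambda|$ and $\lambda/(1-\epsilon)$, with weight at least $\epsilon$ on the first. Take $\kappa=\epsilon\kappa_0$. ∎

### B. Proof of Lemma 2

The functions $\check X_j$ decrease to a convex function $\chi\ge\check X$, with $\chi(0)=0$ and slopes in $[0,v_0]$. We have $\chi\le X$ at the rationals. Approaching any level from the left gives $\chi\le X$ everywhere, so $\chi=\check X$. Derivatives of convergent convex functions converge almost everywhere. Lower semicontinuity of $W_i$ and Fatou's lemma finish the proof. ∎

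### C. Proof of Lemma 3

The function $G=Y+rU_i$ has slope at least $\epsilon$, so $z'$ exists and is unique. Since $r\le\bar r+1$, we have $|z'-z|\le h_0$. Put $\omega=\Delta_2-U_i(z')+U_i(z)$. Then $|\omega|\le\Omega+Vh_0=\sqrt\delta\le\delta$.

If $r<\bar r$, this gives $y'\le(\bar r+1)\delta$. Suppose $r\ge\bar r$. When $z'\ge z$, we have $\omega\le\Delta_2\le0$. When $z'<z$,
$$r[U_i(z')-U_i(z)]\ge G(z')-G(z)\ge r\Delta_2,$$
so again $\omega\le0$. In both cases $y'\le y$.

Next, $\rho(y')\le(y+\omega)^2/(2\delta)\le\rho(y)+r\omega+1$. Equation (9) says that $Y(z')-Y(z)=\Delta_1+r\omega+1$. Together these give (10).

Finally, $G'$ is Lipschitz with constant $V(\bar r+2)/L=h_0^{-2}$. Hence $G'(z)(z'-z)\le G(z')-G(z)+1$, which is (11). ∎

### D. Proof of Lemma 4

By (A1), there is a block length $j_0$ such that the conditional mean of $\exp\sum\xi$ over any $j_0$ consecutive slots is at least $e$. Let $S_k$ be the sum over the first $k$ blocks after $T$. Then $e^{S_k-k}$ is a submartingale that starts at 1.

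Stop it when $S_k\ge\ell$, or at $k_0=\lceil\ell\rceil+1$. Let $\pi$ be the conditional probability that $\ell$ is reached. The overshoot is at most $j_0M|\lambda|$, so
$$1\le\pi e^{\ell+j_0M|\lambda|}+e^{\ell-k_0}.$$
The last term is below $1/2$. Take $K_0=2\max\{j_0,e^{j_0M|\lambda|}\}$. ∎

### E. Proof of Lemma 5

Let $K_0$ serve in Lemma 4 for all prices in $F$. Choose $K_1\ge0$ so that
$$K_0(\zeta+|F|)e^{-\epsilon'\zeta-K_1}\le(2K_0)^{-|F|}\quad\text{for all }\zeta\ge0.$$
Let $T_k\ge T_{k-1}$ be the first time at which the $k$th sum reaches $\ell_k-\ell_{k-1}$, truncated at the time limit of Lemma 4. Then $T_k\le K_0(\zeta_k+|F|)$.

Let $G_k$ be the event that both required inequalities hold in stages $1,\dots,k$. Because the policy is causal, $G_k\in\mathcal F_{T_k}$. We show by induction that
$$\mathrm{Prob}(G_k)\ge(2K_0)^{-k}e^{-\ell_k}.$$
If $\ell_k=0$, then $T_k=0$ and $G_k$ is certain. Otherwise, apply Lemma 4 on $G_{k-1}$. A union bound over the possible values of $T_k$, with $Q_i\le Q$, gives
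$$\mathrm{Prob}(G_k)\ge\frac{e^{-(\ell_k-\ell_{k-1})}}{K_0}\,\mathrm{Prob}(G_{k-1})-K_0(\zeta_k+|F|)e^{-\zeta_k}.$$
The first term is at least $2(2K_0)^{-k}e^{-\ell_k}$. Since $\zeta_k=\ell_k+\epsilon'\zeta_k+K_1$, the subtracted term is at most $(2K_0)^{-k}e^{-\ell_k}$. This completes the induction, and $\mathrm{Prob}(G_n)>0$. ∎
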